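# Good and Bad Leverage in Robust Regression via Two-Stage Exponential Tilting

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential tilting estimator of Bondell and Stefanski (2013) has maximal breakdown point and, in simulations, nearly the efficiency of least squares. We ask how much leverage it will trust, and what that trust costs. The answers are asymptotic, for normal errors and a fixed number of coefficients.

Let $\kappa$ be the largest factor by which the information in some direction falls when just under half of the design is deleted. There are explicit constants $c_0\approx0.907$ and $c_1\approx3.39$ with the following property. Over all designs with $\log\kappa\le cn^{1/3}$, the worst mean squared error efficiency is $1-c_1/n+o(1/n)$ if $0<c<c_0$, and it tends to zero if $c>c_0$. On designs whose leverages vanish, however, the worst single outlier causes an error of order $n^{-1/4}$.

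The two effects are linked. If the efficiency of any estimator stays away from zero for $\log\kappa\le L$, where $L\to\infty$, then on a regular design one outlier can move it by about $\sqrt{2L}$ standard errors. For $n^\delta\le L=o(n^{1/3})$, with $\delta>0$ fixed, tilting to a slightly smaller scale attains this bound with efficiency tending to one.

**Key Words:** Breakdown point; Deficiency; Empirical likelihood; Exponential tilting; Finite-sample efficiency; Least trimmed squares; Leverage; Moderate deviations.

## 1 Introduction

An observation with a remote predictor value is either the most informative point in a regression or the most dangerous one. Ordinary least squares (OLS) always believes it, whereas a high-breakdown estimator must sometimes disbelieve it. Morgenthaler (1989) and Stefanski (1991) pointed out that equivariant high-breakdown estimators can therefore have arbitrarily low efficiency on suitable designs. Davies (1993), Coakley, Mili, and Cheniae (1994), and He (1994) continued the discussion. The efficiency theorems for MM-estimators (Yohai, 1987) and reweighted least squares (Gervini and Yohai, 2002) do not address this objection, because they describe limit distributions under sampling schemes in which leverages vanish.

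Bondell and Stefanski (2013) take only a residual scale from a robust first fit. They then tilt the observation weights as little as possible until the weighted residual variance matches that scale. They proved maximal breakdown and full asymptotic efficiency, and reported very high efficiency in small samples. In the simulations of Maronna and Yohai (2015), this estimator was the most efficient at normal errors among the robust methods compared, but it had a large contamination bias.

We ask how much leverage this estimator will trust, and at what cost. For normal errors and a fixed number of coefficients, there are three answers.

First, on designs with small leverages, $m$ outliers can cause an error of order $(m/n)^{1/4}$, for $1\le m\le n^{1-\delta}$. Thus one outlier destroys $\sqrt n$-consistency. The familiar bias of S- and MM-type estimators is of the order of the square root of the contamination fraction (Martin, Yohai, and Zamar, 1989; Yohai and Zamar, 1997).

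Second, on clean data the estimator asymptotically wastes at most about 3.39 observations. This holds uniformly over designs until their leverage index reaches about $\exp(0.907\,n^{1/3})$, where the worst-case efficiency falls to zero. The number 3.39 is a deficiency in the sense of Hodges and Lehmann (1970). Stochastic expansions for generalized empirical likelihood under random sampling are known (Newey and Smith, 2004). Our result concerns the actual mean squared error and allows leverages arbitrarily close to one, so it must also account for very rare rejections of good points.

Third, we give the objection of Morgenthaler and Stefanski a quantitative form that applies to all estimators. The leverage that an estimator tolerates forces a minimum sensitivity to one outlier. The argument is a two-point comparison of the kind used by Brown and Low (1996). Over a range of tolerances, a small change of the target scale makes exponential tilting attain the bound, including its constant. We know of no earlier sharp form of this trade-off.

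Section 2 fixes the notation. Bad and good leverage are treated in Sections 3 and 4, and the trade-off in Section 5. Section 6 concludes, and the proofs of the theorems are in the appendix.

## 2 Formulation

We work with the model $y=X\beta+\sigma\varepsilon$ under the following assumption.

(A1) The $n\times k$ design $X$ is nonrandom with rank $k$, the dimension $k$ is fixed, and $\varepsilon\sim N(0,I_n)$.

The rows of $X$ are $x_i^T$, and the residuals are $r_i(b)=y_i-x_i^Tb$. Write $P=X(X^TX)^{-1}X^T$ and $p=\max_iP_{ii}$. The letter $N$ denotes a standard normal variable.

### 2.1 The Estimator

Let $h=\lfloor(n+k+1)/2\rfloor$, let $q$ be the median of $N^2$, and put $\mu=E(N^2;N^2\le q)$. The least trimmed squares variance estimator (Rousseeuw, 1984) and the target are

$$\hat\sigma^2_{\rm LTS}=\frac1{2h\mu}\min_b\sum_{i\le h}r^2_{(i)}(b),\qquad s=(1-d)\hat\sigma^2_{\rm LTS}.$$

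We assume the following about the deflation $d=d_n$.

(A2) $0\le d\le n^{-\delta}$ for a fixed $\delta\in(0,1)$.

The estimator is weighted least squares. Its weights $\pi_i$ sum to one and minimize $\sum\pi_i\log(n\pi_i)$, subject to the weighted residual variance being $\min(s,\hat\sigma^2_{\rm OLS})$. Here $\hat\sigma^2_{\rm OLS}$ is the mean squared OLS residual.

We use the dual form given by Bondell and Stefanski. Define

$$\Lambda_r(t)=-\log\Big(\frac1n\sum_ie^{-tr_i^2}\Big),\qquad K(b)=\sup_{t\ge0}\{\Lambda_{r(b)}(t)-ts\}.\tag{1}$$

Then $\hat\beta$ is a global minimizer of $K$. When $s\ge\hat\sigma^2_{\rm OLS}$, the OLS estimator is a minimizer and is the one chosen. Other ties are broken equivariantly.

The case $d=0$ is their estimator with the target in their equation (14), without a small-sample correction of the scale. For large $n$, their breakdown theorem covers every $d$ allowed by (A2), because $(1-d)/(2\mu)>1$.

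The gap between the OLS and trimmed variances is, to first order, $\sigma^2\Delta$, where

$$\Delta=\frac1n\sum_i\xi(\varepsilon_i),\qquad \xi(e)=e^2-\frac{q/2-(q-e^2)_+}{\mu}.$$

The variable $\xi(N)$ has mean zero and variance

$$V=\mu^{-2}\operatorname{Var}\{(q-N^2)_+\}-2\approx4.519.$$

### 2.2 Leverage, Efficiency, and Sensitivity

The *leverage index* of a design is

$$\kappa(X)=\sup_{b\ne0}\ \max_{|S|=h}\ \frac{\|Xb\|^2}{\sum_{i\in S}(x_i^Tb)^2}.$$

A sequence of designs is *regular* if $p\to0$ and this quantity stays bounded even with $\lfloor n/2\rfloor$ in place of $h$. Polynomial regression on an equally spaced grid is an example.

For an estimator $T$, put

$$\operatorname{eff}(T,X)=\inf_{\beta,\sigma}\frac{k\sigma^2}{E\|X(T-\beta)\|^2},\qquad \operatorname{EFF}(T,L)=\inf_{\log\kappa(X)\le L}\operatorname{eff}(T,X).$$

Finally, let $B_m(T,X)$ be the supremum of $\|X(T-\beta)\|^2/\sigma^2$ over all data sets obtained by replacing $m$ pairs $(x_i,y_i)$ arbitrarily. The matrix $X$ in this norm is the original design. Thus $\sqrt{B_m}$ is the largest error in any linear combination, counted in OLS standard errors. Statements about $B_m$ are in outer probability.

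## 3 Bad Leverage

**THEOREM 1 (SENSITIVITY)** *Assume (A1), (A2), $1\le m\le n^{1-\delta}$, and $mp\to0$. With $g=d+\Delta$,*

$$B_m(\hat\beta,X)=\{1+o_p(1)\}\,n\Big\{\sqrt{g_+^2+4m/n}-g\Big\}.$$

For the original estimator, $d=0$, this gives

$$n^{-1/2}B_1\ \xrightarrow{\ \mathcal L\ }\ \sqrt{D_+^2+4}-D,\qquad D\sim N(0,V).$$

If $X^TX=nI$, one outlier can therefore cause a coefficient error of exact order $n^{-1/4}$. If also $m\to\infty$, the worst error is asymptotic to $\sqrt2\,\sigma(m/n)^{1/4}$. When instead $d\gg\sqrt{m/n}$, the theorem gives $B_m\sim2m/d$.

The fourth root has a simple source. Discarding $m$ points costs about $m/n$ in divergence. Following them to a fit at standardized distance $b$ raises the residual variance by $b^2$, and tilting removes that excess at a cost of only $b^4/4$.

Bondell and Stefanski left open whether the empirical likelihood version, which minimizes $-\sum\log(n\pi_i)$, also has maximal breakdown. It does not, because it can never afford to discard a point.

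To see this, fix $n$ with $k+1<h<n$. Almost surely, $s$ stays between two positive constants when one point is replaced. Fix $b_0\ne0$ and replace a point by $(Mb_0,M\|b_0\|^2)$. Positive weights that are concentrated on the new point, and do not depend on $M$, give a weighted residual variance below $s$. Moving them toward equal weights until the constraint holds only lowers the divergence. The minimal divergence is thus bounded in $M$, so the new point has weight bounded below and hence a bounded residual. It follows that $b_0^T\hat\beta\to\|b_0\|^2$ as $M\to\infty$. Since $b_0$ is arbitrary, one outlier causes breakdown.

## 4 Good Leverage

Define

$$L_n=\min_{a\ge0}\Big\{\frac1{d+a}+\frac{na^2}{2V}\Big\}.\tag{2}$$

This quantity is of order $\min(1/d,n^{1/3})$. It equals $\frac32(n/V)^{1/3}$ when $d=0$, and it is asymptotic to $1/d$ when $nd^3\to\infty$. Also put

$$A(X)=\frac1k\Big\{\sum_iP_{ii}(1-P_{ii})^3+\frac34\sum_{i\ne j}P_{ij}^2(P_{ii}-P_{jj})^2-\sum_{i\ne j}P_{ij}^4\Big\}.$$

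**THEOREM 2 (UNIFORM EFFICIENCY)** *Assume (A1) and (A2), and fix $\eta\in(0,1)$.*

*(a) Uniformly over designs with $\log\kappa(X)\le(1-\eta)L_n$,*

$$1-\operatorname{eff}(\hat\beta,X)=\tfrac32\{A(X)+o(1)\}\,E\big(d+N\sqrt{V/n}\big)_+^2 .$$

*Every design has $0\le A(X)\le1$, and $A(X)\to1$ if $p\to0$.*

*(b) $\operatorname{EFF}(\hat\beta,(1+\eta)L_n)\to0$.*

Taking $d=0$ gives the statement in the abstract, with $c_0=\frac32V^{-1/3}$ and $c_1=\frac34V$. Below the threshold, leverage does no harm to this order, since the largest loss occurs at ordinary designs.

For comparison, the normal-error efficiencies of exponential tilting in Tables 1–3 of Bondell and Stefanski correspond to losses of between 0 and 5.4 observations, for $n$ from 20 to 500.

The two terms in (2) describe the cheapest way for a good remote point to be rejected. The trimmed variance first falls short by an amount $a$, which has log-probability about $-na^2/(2V)$. By Theorem 1, the point is then rejected once the other observations disagree with it by $\sqrt{2/(d+a)}$ standard errors. That has log-probability about $-1/(d+a)$.

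## 5 The Trade-off

**THEOREM 3 (OPTIMALITY)** *Assume (A1), let $X$ be a regular sequence of designs, and let $L\to\infty$.*

*(a) Every estimator $T$ with $\operatorname{EFF}(T,L)\ge e^{-o(L)}$ satisfies $B_1(T,X)\ge\{2-o_p(1)\}L$.*

*(b) If $n^\delta\le L=o(n^{1/3})$ for a fixed $\delta>0$, there is a sequence $d\sim1/L$ for which*

$$\operatorname{EFF}(\hat\beta,L)\to1\quad\text{and}\quad B_1(\hat\beta,X)=\{2+o_p(1)\}L.$$

Part (a) does not assume equivariance. It shows that an estimator which stays $\sqrt n$-consistent under one outlier has $\operatorname{EFF}(T,L)\to0$, however slowly $L$ grows.

For $d=0$, the tolerance in Theorem 2 forces $B_1$ to be at least of order $n^{1/3}$, whereas its actual order is $n^{1/2}$. Some of the sensitivity is thus unavoidable and some is not. Part (b) removes the excess. The price is a smaller tolerance and an efficiency loss of $3/(2L^2)$ in place of $c_1/n$.

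## 6 Conclusion

Two-stage exponential tilting is reluctant to reject a leverage point. This keeps its deficiency bounded over a very large class of designs, and it also lets one outlier cause an error of order $n^{-1/4}$. The target scale controls the balance, and on the range in Theorem 3(b) no estimator strikes it better against one outlier.

The results concern the global minimizer of (1), which an alternating algorithm need not find. We have not treated non-normal errors, growing dimension, or the maximum bias at a fixed contamination fraction. We do not claim optimality against several outliers.

## 7 Appendix

### 7.1 Preliminaries

For $\hat\beta$ we may take $\beta=0$ and $\sigma=1$. Bars denote averages over $i$, and functions act on vectors coordinatewise. The symbols $C$ and $\ell$ denote a constant and a power of $\log n$, which may change from line to line. In this subsection all bounds are uniform over designs. An event is *overwhelming* if its complement has probability $O(n^{-j})$ for every $j$.

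Put $\rho_t(r)=(1-e^{-tr^2})/t$, with $\rho_0(r)=r^2$ and $\rho_t(\pm\infty)=1/t$. We use the elementary bounds

$$\tfrac12\min(r^2,1/t)\le\rho_t\le r^2,\quad|\rho_t'|\le t^{-1/2},\quad\rho_t''\le2,\quad0\le-\partial_t\rho_t\le r^4/2 .$$

Also, $\sqrt{\rho_t}$ is 1-Lipschitz, $t\rho_t$ increases in $t$, and $\rho_t(r)/r^2$ decreases in $|r|$.

For $u=Xb$, define

$$Z_t(u)=\sum_i\{\rho_t(\varepsilon_i-u_i)-\rho_t(\varepsilon_i)\}.$$

Obtain $[u]$ by replacing coordinates with $|u_i|>n^2$ by $\infty$ and rounding the others toward zero to multiples of $n^{-2}$. The vector $[u]$ is determined by the position of $b$ relative to $O(n^5)$ hyperplanes. It therefore takes $O(n^{5k})$ values, whatever the design.

**LEMMA 1** *There is an event $\mathcal G$, with $\Pr(\mathcal G^c)\le C\exp(-n^{2/5})$, on which the following hold.*

*(i) $|\Delta|+|\overline{\varepsilon^2}-1|\le Cn^{-3/10}$ and $\overline{\varepsilon^4}=3+o(1)$.*

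*(ii) After any $m$ replacements, $0\le m\le n/10$,*

$$\overline{\varepsilon^2}-s=d+\Delta+O(dn^{-3/10}+n^{-3/5}+m/n).$$

*(iii) If $\|r-\varepsilon\|\le n^{1/5}$, then $\Lambda_r''(t)=-2+o(1)$ for $0\le t=o(1)$. Hence, if $\overline{r^2}-s'=o(1)$, the maximizer of $\Lambda_r(t)-ts'$ over $t\ge0$ is $\{\frac12+o(1)\}(\overline{r^2}-s')_+$.*

**Proof.** Bernstein's inequality gives the first bound in (i). Gaussian concentration of norms gives

$$\|\varepsilon\|_4=\{1+o(1)\}(3n)^{1/4},\qquad\|\varepsilon\|_5\le Cn^{1/5}$$

with the stated probability, and the same bounds then hold for $r$. Now $-\Lambda_r''(t)$ is the variance of the $r_i^2$ under weights proportional to $e^{-tr_i^2}$. Since $1-e^{-tr_i^2}\le\sqrt t\,|r_i|$, this variance is $2+o(1)$. Part (iii) follows because $\Lambda_r$ is concave and $\Lambda_r'(0)=\overline{r^2}$.

For (ii), let $F(r,c)=hc-\sum_i(c-r_i^2)_+$. This is concave in $c$, with maximum $\sum_{i\le h}r_{(i)}^2$ at $c=r^2_{(h)}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, we may assume that $|\varepsilon_{(h)}^2-q|\le Cn^{-3/10}$, that $F(\varepsilon,\cdot)$ has slope $O(n^{7/10})$ at $q$, and that $\varepsilon^2_{(h+m)}\le C$. Taking $b=0$ gives

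$$2h\mu\hat\sigma^2_{\rm LTS}\le\sum_{i\le h+m}\varepsilon^2_{(i)}\le F(\varepsilon,q)+C(n^{2/5}+m).$$

Conversely, the trimmed sum at $b$ is at least $F(\varepsilon,q)-\sum_if_i(u_i)-mq$, where

$$f_i(z)=\{q-(\varepsilon_i-z)^2\}_+-(q-\varepsilon_i^2)_+ .$$

The mean of $f_i(z)$ is even and strictly decreasing in $|z|$. Its second derivative at zero is $E\{(q-N^2)_+(N^2-1)\}<0$. Thus $Ef_i(z)\le-\min(z^2,1)/C$, while $|f_i(z)|\le\min(2|z|,1)$. Consequently some fixed $\lambda>0$ has $Ee^{\lambda f_i(z)}\le1$ for all $z$, including $z=\infty$.

Markov's inequality and a union bound over $[u]$ give $\sum_if_i(u_i)\le Cn^{2/5}$ for all $b$, as rounding changes the sum by $O(1)$. Hence $\hat\sigma^2_{\rm LTS}=\overline{\varepsilon^2}-\Delta+O(n^{-3/5}+m/n)$, which gives (ii). ●

Let $\Pr_\nu$ and $E_\nu$ refer to independent errors with the symmetric density proportional to $\exp\{-e^2/2+\nu\xi(e)\}$.

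**LEMMA 2** *Let $0<2\alpha<\theta<1$, and put $H(z)=E_\nu\exp[-\alpha\{\rho_t(\varepsilon_1-z)-\rho_t(\varepsilon_1)\}]$. For all sufficiently small $t>0$ and $\nu\ge0$,*

$$H(z)\le e^{-\alpha(1-\theta)\rho_t(z)}\ \text{ for all }z\in\mathbb R\cup\{\infty\},\qquad H(\infty)\le Ce^{-\alpha/t}.$$

**Proof.** The second bound holds because $E_\nu e^{\alpha\varepsilon_1^2}\le C$. For the first, choose $\theta'\in(2\alpha,\theta)$. The Lipschitz property of $\sqrt{\rho_t}$ gives

$$\rho_t(e-z)-\rho_t(e)\ge(1-\theta')\rho_t(z)-e^2/\theta'.$$

Thus $H(z)\le Ce^{-\alpha(1-\theta')\rho_t(z)}$. This proves the claim for $|z|\ge R$, if $R$ is a large constant and $t\le R^{-2}$.

On $[-R,R]$, dominated convergence shows that $(\log H)''\to-2\alpha(1-2\alpha)$ uniformly as $(t,\nu)\to0$. Since $H$ is even and $H(0)=1$, it follows that $\log H(z)\le-\alpha(1-\theta)z^2$ there. ●

Call the multiples of $n^{-2}$ that are at least $1/n$ *grid points*. Let $t$ be the smallest grid point not below a given $\tau\ge0$. On $\mathcal G$, the bounds on the derivatives of $\rho$ give, for large $n$,

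$$Z_t(u)\le Z_\tau(u)+2,\qquad|Z_t([u])-Z_t(u)|+\sum_i|\rho_t([u]_i)-\rho_t(u_i)|\le1.\tag{3}$$

Apply Lemma 2 with $\theta/2$ in place of $\theta$, Markov's inequality, a union bound over grid points and vectors $[u]$, and then (3). For each $\theta\in(0,1)$ we obtain a $t_0>0$ such that

$$Z_t(u)\ge(1-\theta)\sum_i\rho_t(u_i)-\log^2n\quad\text{for all }u=Xb,\ \ 1/n\le t\le t_0.\tag{4}$$

This holds on the intersection of $\mathcal G$ with an event that is overwhelming under $\Pr_\nu$, uniformly in $0\le\nu\le t_0$.

Finally, put $\psi_t(r)=r\{r^2-\rho_t(r)\}/t$. With overwhelming probability,

$$\max_i|\varepsilon_i|+\|P\varepsilon\|+\|P\varepsilon^3\|+\sup_{0<t\le1}\{\|P\rho_t'(\varepsilon)\|+\|P\psi_t(\varepsilon)\|\}\le\ell.\tag{5}$$

Indeed, the functions involved are odd. Condition on the $|\varepsilon_i|$ and apply Hoeffding's inequality along an orthonormal basis of the column space, for $t$ on a mesh of width $n^{-2}$. Intermediate values of $t$ are covered because the $t$-derivatives are at most $\ell$ in each coordinate.

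### 7.2 Sensitivity: Proof of Theorem 1

Put $z_*=\sqrt{g_+^2+4m/n}-g$ and $\omega=d+\sqrt{m/n}$. Since $\sqrt n\Delta$ is tight, it suffices to argue on the event that $\mathcal G$, (4), (5), and $|\Delta|\le C/\sqrt n$ all hold. There,

$$|g|+d+\sqrt{m/n}=O(\omega),\quad g+z_*\asymp\omega,\quad z_*\asymp\frac m{n\omega},\quad\omega\ell\to0.\tag{6}$$

All estimates below are uniform over the replacements. Fix a small $\eta>0$.

Write $\Lambda=\Lambda_\varepsilon$ and $I(z)=\sup_{t\ge0}\{\Lambda(t)-ts+tz\}$. By Lemma 1, for $z=O(\omega)$ the maximizer is $I'(z)=(g+z)_+/2+o(\omega)$. Integrating, for $z=O(z_*)$,

$$I(z)-I(0)=\tfrac14\{(g+z)_+^2-g_+^2\}+o(m/n).$$

The main term is convex, vanishes at zero, and equals $m/n$ at $z_*$. Hence

$$\begin{aligned}I((1+\eta)z_*)&\ge I(0)+\{1+\eta-o(1)\}m/n,\\ I((1-\eta)z_*)&\le I(0)+\{1-\eta+o(1)\}m/n.\end{aligned}\tag{7}$$

Let $S$ index the $n-m$ unchanged observations. Put

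$$W=\sum_{i\notin S}e^{-tr_i^2(b)}\in[0,m],\qquad Z_t^S(u)=Z_t(u)-\sum_{i\notin S}\rho_t(\varepsilon_i-u_i),$$

where $r(b)$ now refers to the altered data. Direct substitution gives

$$\Lambda_{r(b)}(t)=\Lambda(t)-\log\big[1-e^{\Lambda(t)}\{m-W+tZ_t^S(u)\}/n\big].\tag{8}$$

Since $u_i^2\le p\|u\|^2$, we have $\sum_i\rho_t(u_i)\ge\rho_{tp}(\|u\|)$ and $\rho_t(u_i)\le p\rho_{tp}(\|u\|)$. Also $\rho_t(\varepsilon_i-u_i)\le2\rho_t(u_i)+2\varepsilon_i^2$. Thus (4) yields

$$Z_t^S(u)\ge(1-\theta-2mp)\rho_{tp}(\|u\|)-m\ell,\qquad1/n\le t\le t_0.\tag{9}$$

*Upper bound.* At $b=0$, (8) is at most $\Lambda(t)+\{1+o(1)\}m/n$ for $t=O(\omega)$. Moreover,

$$\Lambda(t)-ts=O(\omega t)-\{1+o(1)\}t^2.$$

So the concave function in (1), which vanishes at zero, is negative at a large multiple of $\omega$. Its supremum is attained before that point, and

$$K(0)\le I(0)+\{1+o(1)\}m/n.$$

Now suppose that $\|u\|^2\ge(1+2\eta)nz_*$, and take $t=I'((1+\eta)z_*)\asymp\omega$. By (6), $tpnz_*=O(mp)\to0$ and $m\ell=o(nz_*)$. For small $\theta$, (9) therefore gives $Z_t^S(u)\ge(1+\eta)nz_*$. By (8) and (7),

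$$K(b)\ge I((1+\eta)z_*)>K(0).$$

Thus the lower semicontinuous function $K$ has a minimizer, and every minimizer has $\|Xb\|^2<(1+2\eta)nz_*$.

*Lower bound.* Choose $x_0$ with $x_0^T(X^TX)^{-1}x_0=n^2$. Let $b_0$ be the positive multiple of $(X^TX)^{-1}x_0$ for which $u_0=Xb_0$ has $\|u_0\|^2=(1-2\eta)nz_*$. Replace $m$ observations by $(x_0,x_0^Tb_0)$.

At $b_0$ we have $W=m$. By $\rho_t''\le2$ and (5),

$$Z_t^S(u_0)\le\|u_0\|^2+\ell\|u_0\|=\{1+o(1)\}\|u_0\|^2.$$

Restricting the supremum to $t=O(\omega)$ as before, we get $K(b_0)\le I((1-\eta)z_*)$.

If $\|Xb\|\le\|u_0\|-1$, the new points have residuals at least $n$. Take $t=\max\{I'(0),1/n\}$. Then $W\le me^{-n}$ and $\Lambda(t)-ts\ge I(0)-O(\omega/n)$. By (9), $tZ_t^S(u)\ge-o(m)$. Hence (8) and (7) give

$$K(b)\ge I(0)+\{1-o(1)\}m/n>K(b_0).$$

Therefore $\|X\hat\beta\|>\|u_0\|-1$. Since $nz_*\to\infty$ and $\eta$ is arbitrary, the theorem follows. ●

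### 7.3 Uniform Efficiency: Proof of Theorem 2

Write $\hat u=X\hat\beta$, $\hat r=\varepsilon-\hat u$, $e=(I-P)\varepsilon$, and $v=\hat u-P\varepsilon$. By equivariance $v$ is a function of $e$, so

$$E\|\hat u\|^2=k+E\|v\|^2.$$

On $\mathcal G$, let $\tau_0$ attain the supremum defining $K(0)$. If $s<\hat\sigma^2_{\rm OLS}$, then $\tau_0>0$, and $K(\hat\beta)\le K(0)$ implies

$$Z_{\tau_0}(\hat u)\le0.\tag{10}$$

Otherwise $\hat u=P\varepsilon$.

*Step 1: the probability of rejecting a point.* Let $\mathcal R=\{\max_i|\hat u_i|>n^2\}$. We show that, for every design,

$$\Pr(\mathcal R)\le\exp[-\{1-o(1)\}L_n].\tag{11}$$

On $\mathcal R\cap\mathcal G$, inequality (10) holds and $[\hat u]$ has an infinite coordinate. Round $\Delta_+$ down to a multiple $a$ of $1/n$, and round $\tau_0$ up to a grid point $t$. By Lemma 1 and (3),

$$a\le Cn^{-3/10},\qquad t\le\{\tfrac12+o(1)\}(d+a'),\qquad Z_t([\hat u])\le3,$$

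where $a'=a+Cn^{-3/5}$.

Fix such a triple $(a,t,[u])$ and an $\alpha\in(0,1/2)$, and put $\nu=a/V$. By Markov's inequality and Lemma 2, the probability that this triple occurs is at most

$$e^{3\alpha}E\exp\{\nu n(\Delta-a)-\alpha Z_t([u])\}\le C\exp\Big[-\{1+o(1)\}\frac{na^2}{2V}-\frac\alpha t\Big].$$

Here one infinite coordinate contributes $Ce^{-\alpha/t}$ under $\Pr_\nu$, and every other coordinate contributes at most one.

Since $na^2\ge\{1-o(1)\}na'^2-o(1)$, the bound is at most $C\exp[-\{2\alpha-o(1)\}L_n]$. There are polynomially many triples, and $\log n\ll L_n\ll n^{2/5}$. Letting $\alpha\uparrow1/2$ proves (11).

*Step 2: the cost of rejection.* As in the breakdown proof of Bondell and Stefanski, Jensen's inequality at the least trimmed squares fit gives $\inf K\le\log(n/h)$.

Suppose that $K(b)\le\log(n/h)$. Taking $t=1/(2ns)$ in (1) gives $\sum_ie^{-tr_i^2(b)}\ge h-1/2$. So at least $h$ residuals satisfy $r_i^2(b)\le2ns\log(2n)$. Since $s\le C\overline{\varepsilon^2}$,

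$$\|Xb\|^2\le C\kappa(X)n^2\|\varepsilon\|^2.$$

In particular a minimizer exists. Splitting according to whether $\|\varepsilon\|^2\le2n$,

$$E(\|v\|^2;\mathcal R)\le C\kappa(X)n^3\{\Pr(\mathcal R)+e^{-n/C}\}.$$

By (11), this is smaller than every power of $1/n$ when $\log\kappa\le(1-\eta)L_n$. Off $\mathcal R$ we have $\|\hat u\|^2\le n^5$. It therefore suffices to evaluate $v$ on an overwhelming event.

*Step 3: expansion.* Put $\omega=d+n^{-1/2}$. With overwhelming probability, $|\Delta|+\tau_0\le\omega\ell$. When (10) holds, (3) and (4) give $\sum_i\min(\hat u_i^2,1/t)\le\ell$ for some $t\le\omega\ell$. Hence $\|\hat u\|\le\ell$, which is also true when $\hat u=P\varepsilon$.

It follows that $\overline{\hat r^2}=\overline{\varepsilon^2}+O(\ell/n)$. By Lemma 1, the supremum defining $K(\hat\beta)$ is attained at

$$\hat\tau=\tfrac12(d+\Delta)_++o(1)(\omega+|\Delta|).$$

If $s<\hat\sigma^2_{\rm OLS}$, this maximizer is positive and nondegenerate. Then $K$ is differentiable at $\hat\beta$, and stationarity gives $P(\hat re^{-\hat\tau\hat r^2})=0$. Otherwise the same equation holds with $\hat\tau=0$. Since $v=-P\hat r$, we obtain

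$$v=-\hat\tau P\hat r^3+\hat\tau^2P\psi_{\hat\tau}(\hat r).$$

The functions $r^3$ and $\psi_t$ have Lipschitz constants at most $\ell$ on the relevant range. Thus (5) first gives $\|v\|\le\omega\ell$. Substituting $\hat r=e-v$ then gives $v=-\hat\tau\{Pe^3+O(\omega\ell)\}$.

Let the vectors $U_i$ be the rows of a matrix whose columns form an orthonormal basis of the column space of $X$. Then $Y=\|Pe^3\|^2$ is a polynomial, with bounded coefficients, in the entries of

$$\sum U_i\varepsilon_i,\quad\sum U_i\varepsilon_i^3,\quad\sum U_i^{\otimes2}(\varepsilon_i^2-1),\quad\sum U_i^{\otimes3}\varepsilon_i.$$

These sums and $\sqrt n\Delta$ have bounded moments of every order.

At most $k\sqrt n$ indices have $P_{ii}>n^{-1/2}$. They contribute $o_p(1)$ to $\sqrt n\Delta$, and their errors are independent of the rest. Over the remaining indices, the last two sums are $o_p(1)$. The first two satisfy Lindeberg's condition jointly with $\sqrt n\Delta$, and are uncorrelated with it by parity.

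So along any sequence of designs, $Y$ and $\sqrt n\Delta$ are independent in every subsequential limit. By uniform integrability,

$$E\|v\|^2=\tfrac14E\big(d+N\sqrt{V/n}\big)_+^2\,EY+o(\omega^2).$$

The first expectation on the right is of exact order $\omega^2$.

*Step 4: the design factor.* With $G=I-P$, we have $Ee_i^3e_j^3=9G_{ii}G_{jj}G_{ij}+6G_{ij}^3$. Multiply by $P_{ij}$, sum, and use $\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})$. This gives $EY=6kA(X)$, and it also shows that $A(X)=1+O(p)$.

Using $(P_{ii}-P_{jj})^2\le P_{ii}^2+P_{jj}^2$,

$$kA(X)\le\sum_iP_{ii}\{(1-P_{ii})^3+\tfrac32P_{ii}^2(1-P_{ii})\}\le k.$$

The last inequality holds because, at $P_{ii}=z$, the braces equal $1-z(6-9z+5z^2)/2\le1$. This proves (a).

*Step 5: a design beyond the threshold.* Take a regular $X$, and let $X_0$ consist of its first $n-1$ rows. Form $X_M$ by appending a row $x_0^T$ with $x_0^T(X_0^TX_0)^{-1}x_0=M^2$. The unit vector $w=X_0(X_0^TX_0)^{-1}x_0/M$ and the new design satisfy

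$$x_0^Tb=Mw^TX_0b,\qquad\kappa(X_M)\le C(1+M^2).\tag{12}$$

The second relation holds because any $h$ rows of $X_M$ include $\lfloor n/2\rfloor$ rows of $X$.

Let $a$ attain (2). Put $\theta=\eta/4$, $\nu=a/V$, and

$$\lambda^2=\frac{2(1+\theta)}{d+a},\qquad M^2=e^{(1+3\theta)L_n}.$$

Let $Q$ be the law of $y=\varepsilon+(\lambda w^T,0)^T$, where $\varepsilon$ has law $\Pr_\nu$. Under $Q$, the data on $X_M$ arise by one replacement from a sample on $X$ whose coefficient $\beta_*$ satisfies $X_0\beta_*=\lambda w$.

The likelihood ratio of $\Pr_\nu$ has second moment $e^{O(n\nu^2)}$, and $n\nu^2=O(n^{1/3})$. So the Cauchy–Schwarz inequality gives $\Pr_\nu(\mathcal G)\to1$. Also $d+a\ge1/L_n\gg n^{-1/2}$, so $d+\Delta=\{1+o_p(1)\}(d+a)$. Thus (6) holds with $m=1$ and $\omega=d+a$.

The upper bound in Section 7.2 used only $\mathcal G$, (4), (6), and $\max_i|\varepsilon_i|\le\ell$. It therefore gives

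$$\|X(\hat\beta-\beta_*)\|^2\le\frac{2+o_p(1)}{d+a}$$

under $Q$. By (12) and the choice of $\lambda$, it follows that $Q(x_0^T\hat\beta\ge M)\to1$.

Under $Q$, the log-likelihood ratio against $N(0,I_n)$ has variance $O(L_n)$ and mean

$$\{1+o(1)\}\frac{na^2}{2V}+\frac{\lambda^2}2\le\{1+\theta+o(1)\}L_n.$$

Hence, in the normal model on $X_M$ with $\beta=0$,

$$\Pr(x_0^T\hat\beta\ge M)\ge\tfrac12e^{-(1+2\theta)L_n}$$

for large $n$. The risk is then at least $\frac12e^{\theta L_n}\to\infty$, while $\log\kappa(X_M)\le(1+\eta)L_n$. This proves (b). ●

### 7.4 Optimality: Proof of Theorem 3

For (a), rescale so that $\sigma=1$, and fix $\eta\in(0,1/2)$. Use the design $X_M$ in (12), with $M^2=e^{(1-\eta)L}$. Define $\beta_1$ by $X_0(\beta_1-\beta)=\lambda w$, where $\lambda^2=2(1-2\eta)L$. Consider the event

$$\mathcal E=\{|w^TX_0(T-\beta_1)|>1\}.$$

For large $n$, $\log\kappa(X_M)\le L$. In the model on $X_M$ with coefficient $\beta_1$, the efficiency assumption, (12), and Markov's inequality give

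$$\Pr\nolimits_{\beta_1}(\mathcal E)\le ke^{o(L)}/M^2=e^{-\{1-\eta-o(1)\}L}.$$

Now sample on $X$ with coefficient $\beta$, and replace the last observation by $(x_0,x_0^T\beta_1+\varepsilon_n)$. The resulting law differs from $\Pr_{\beta_1}$ by a mean shift of length $\lambda$. By the Neyman–Pearson lemma, it gives $\mathcal E$ probability at most

$$\Phi\big[\Phi^{-1}\{\Pr\nolimits_{\beta_1}(\mathcal E)\}+\lambda\big]\to0.$$

Off $\mathcal E$ we have $\|X(T-\beta)\|\ge\lambda-1$. Since $\eta$ is arbitrary, (a) follows.

For (b), take $d=(1-2\eta)/L$. Then $nd^3\to\infty$, so $L_n\sim1/d$, and $L\le(1-\eta)L_n$ for large $n$. Theorem 2 gives $\operatorname{EFF}(\hat\beta,L)\to1$, and Theorem 1 gives $B_1=\{2+o_p(1)\}/d$. Letting $\eta\to0$ sufficiently slowly completes the proof. ●
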